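# Instance-Optimal Multi-way Dynamic Matching under Arbitrary Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-way dynamic matching with finitely many agent types and no assumption on the arrivals. Known constant-regret guarantees require stochastic arrivals whose rates are in general position. We give a deterministic re-solving policy whose all-time regret plus peak queue length is, on *every* arrival sequence, within a constant factor of the best value attainable by a planner who sees the whole sequence in advance. The factor does not depend on the rewards or the horizon. For a fixed network, we show that this best value is of the same order as the largest reward lost by splitting the market at a single point in time. With a different parameter, the policy earns the reward of every clairvoyant schedule that keeps at most $Q$ agents waiting, up to an additive $O(Q)$, while keeping $O(Q)$ agents waiting. With $n$ types, the optimal factor in both comparisons is $\Theta(n)$ for two-way matching and $2^{\Theta(n)}$ for three-way matching.

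## 1. Introduction

Consider a market in which agents of finitely many types arrive over time and wait until a planner places them in a match. A match joins one or several types and yields a reward that depends on those types. Kidney exchanges and carpooling platforms are standard examples. Matching early collects reward and shortens the queues, but may use up agents who would soon have had better partners.

A recent line of work shows that this tension can be mild. Suppose that arrivals are i.i.d. and that their rates are at distance $\epsilon$ from degeneracy of the fluid linear program. This distance is called the general position gap (GPG). Then simple policies stay within $O(1/\epsilon)$ of the hindsight optimum at all times (Kerimov et al., 2024, 2025; Gupta, 2024). Wei, Xu and Yu (2023) showed that the rates need not be known: their primal-dual policy learns the optimal prices and has regret and queue length $O(1/\epsilon^2)$.

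These analyses rest on one price vector that is correct forever, and on a drift that pulls the queues back when that vector is used. Neither exists when the market is seasonal, moves between regimes, or sits at a degenerate point. Wei et al. (2023) list adversarial arrivals among their open directions. A uniform regret bound is impossible there, because some sequences force linear regret even on a planner who knows the future. The natural question is therefore whether one policy can do nearly as well as that planner on every sequence.

We show that it can. In each period, our policy computes an optimal matching of the waiting agents, holds back a *reserve* of $\theta$ copies of each match type, and performs the rest. The reserve is proportional to the reward that the policy has irrecoverably lost so far. On every sequence, the regret plus the queue length of this policy is within a constant factor of the clairvoyant optimum (Theorem 1).

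We also identify that optimum. Up to constants, it is the largest loss from clearing the market separately before and after one cut in time (Theorem 2). This bound holds period by period. In particular, it gives $O(1/\epsilon)$ regret under unknown rates, also for Markov-modulated and corrupted arrivals (Corollary 1). On sequences where every planner has large regret, a fixed reserve still earns the reward of the best clairvoyant schedule with a bounded queue, up to an additive constant (Theorem 3).

The main idea replaces drift by an exchange argument. We do not know which agents a clairvoyant planner is holding. If it holds few, however, then a match that appears many times in our linear program remains optimal after *any* such set of agents is removed. Performing only these matches never costs us the ability to catch up with the clairvoyant planner.

The resulting factor is linear in the number of types for two-way matching, and exponential for three-way matching. Both orders are unavoidable, even when the objective is just the number of matched agents (Theorem 4). Finally, Theorem 5 treats regret alone, with no charge for waiting. An instance-optimal policy then exists for almost all reward vectors, but not for all.

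### 1.1. Related Literature

**Dynamic Multi-Way Matching.** Nazari and Stolyar (2019) obtain sublinear regret with a primal-dual policy. Besides the papers above, constant regret under a positive GPG has been established for static priorities (Kerimov et al., 2026), and related guarantees hold with abandonment (He et al., 2026). Mathieu (2026) and Nguyen and Bušić (2026) study stability and holding costs on hypergraphs. The workload vectors in our lower bound are of the kind used by the latter. All of these works concern stochastic arrivals.

**Re-solving and Safety Stocks.** In online allocation, constant regret is obtained by taking actions that have large weight in a re-solved linear program, and so are likely to be optimal in hindsight (Arlotto and Gurvich, 2019; Banerjee and Freund, 2020; Vera and Banerjee, 2021). We borrow this principle, together with the sensitivity theorem of Cook et al. (1986). In that literature, the perturbation is the error of a demand forecast. Here there is no forecast, and the perturbation is the unknown queue of the benchmark. Safety stocks are a classical device in heavy-traffic control (Harrison, 1998; Bušić and Meyn, 2015).

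**Adversarial Queueing.** Comparing an online policy with an offline one that has less space goes back to Sleator and Tarjan (1985). Awerbuch et al. (2001) use larger buffers to approach the offline throughput in routing, and Neely (2010) approaches the utility of policies with finite lookahead. Andrews and Zhang (2006) and Sharifnassab et al. (2020) exploit finite action sets to control queues along sample paths. Closest to Theorem 3 is the work of Liang and Modiano (2018) on network utility maximization. They obtain bounded regret when the offline optimum serves all arrivals within windows of fixed length, and sublinear regret when only its peak backlog is controlled. In the matching model, we obtain bounded regret under a peak-backlog condition alone.

**Matching with Delays or Deadlines.** Adversarial arrivals have been studied with delay costs (Emek et al., 2016; Ahmadian et al., 2026; Liu et al., 2026) and with deadlines (Ashlagi et al., 2023). These papers approximate the total cost or reward within a multiplicative factor, which allows a loss linear in the horizon. Our factor multiplies only the regret and the queue length.

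## 2. Model Setup

We use the network model of Wei et al. (2023). There are $n$ agent types and $d$ match types. The network matrix $M\in\{0,1\}^{n\times d}$ has distinct nonzero columns, and column $M_m$ lists the types in match $m$. Each match has at most $k$ agents. Match $m$ yields reward $r_m$, and we scale the rewards so that $0\le r_m\le 1$.

**Assumption 1.** *Every type has a self-match, that is, a match containing only that type.*

A self-match with zero reward discards the agent.

One agent arrives in each period $t=1,2,\dots$, and the sequence of types is arbitrary. Let $A(t)\in\mathbb Z^n_+$ count the arrivals of each type in the first $t$ periods.

A *schedule* is a nondecreasing sequence $x(t)\in\mathbb Z^d_+$ of cumulative match counts, with $x(0)=0$, whose queue
$$q^x(t)=A(t)-Mx(t)$$
is nonnegative. A schedule may depend on the entire arrival sequence. A *policy* produces a schedule using only the arrivals seen so far.

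### 2.1. Performance Measure

For $a\in\mathbb R^n_+$, let
$$V(a)=\max\{r^\top y:\ My=a,\ y\ge 0\}.\tag{1}$$
The regret of a schedule at time $t$ is
$$\mathrm{Reg}^x(t)=V(A(t))-r^\top x(t)\ge 0.$$
Rounding down a basic solution shows that $V(A(t))$ exceeds the integer hindsight optimum by at most $n$. Using the integer optimum instead would change only additive constants.

The two quantities bounded by Wei et al. (2023) are the regret and the queue length. We combine them into a cost, and compare with the smallest cost on the same arrival sequence:
$$\mathrm{Cost}^x(T)=\max_{t\le T}\mathrm{Reg}^x(t)+\max_{t\le T}\|q^x(t)\|_1,\qquad \mathrm{OPT}(T)=\min_x \mathrm{Cost}^x(T).$$
The minimum ranges over all schedules. It is therefore a lower bound for every policy, including one tuned to the true arrival process.

## 3. Main Results

### 3.1. The Hindsight Problem and Its Sensitivity

Let $\mathcal U$ be the finite set of vertices of the dual polyhedron $\{U: M^\top U\ge r\}$. By Assumption 1, this polyhedron lies in $\mathbb R^n_+$. Each coordinate of a vertex appears in a tight constraint, so $\mathcal U\subset[0,1]^n$. By duality,
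$$V(a)=\min_{U\in\mathcal U}U^\top a\qquad\text{for }a\ge0.\tag{2}$$
Write $c(U)=M^\top U-r\ge0$ for the vector of reduced costs. Let $\Delta>0$ be any lower bound on the nonzero entries of $c(U)$ over $U\in\mathcal U$.

**Definition 1 (Sensitivity).** The sensitivity $\chi$ of the network is the largest absolute entry of $B^{-1}$, over all nonsingular $n\times n$ submatrices $B$ of $M$.

The sensitivity does not depend on the rewards, and any upper bound on it can be used in its place. Cramer's rule and Hadamard's inequality give $1\le\chi\le k^{(n-1)/2}$.

For two-way matching, $\chi=1$. Indeed, each connected component of a basis is either a tree with one self-match or a unicyclic graph with an odd cycle. The solution of $By=e_i$ alternates between $\pm1$ along the path from $i$ to the self-match or the cycle, and between $\pm\frac12$ around the cycle. The same fact shows that one can take $\Delta=\frac12$ when $k=2$ and all rewards are $0$ or $1$.

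### 3.2. The Reserve Policy

Let $z(t)$ denote the schedule of our policy, and write $q(t)=q^z(t)$. After the arrival in period $t$, the waiting agents are $p(t)=A(t)-Mz(t-1)$. Define the *irrecoverable loss*
$$\ell(t)=V(A(t))-r^\top z(t-1)-V(p(t))\ge0,\qquad \ell(0)=0.\tag{3}$$
This is the regret that would remain if all waiting agents were matched optimally now.

> **Algorithm 1** Re-solving with a reserve.
>
> Set $z(0)=0$. In each period $t=1,2,\dots$:
> 1. Observe the arrival, and find a basic optimal solution $y(t)$ of (1) with $a=p(t)$.
> 2. Choose a reserve $\theta(t)\ge0$.
> 3. Perform $w_m(t)=\lfloor (y_m(t)-\theta(t))^+\rfloor$ matches of each type $m$, and set $z(t)=z(t-1)+w(t)$.

Step 3 is feasible because $Mw(t)\le My(t)=p(t)$. Our three upper bounds differ only in the choice of the reserve. None of them uses the horizon or any model of the arrivals.

**Theorem 1.** *Let $\theta(t)=\chi\,\ell(t)$. For every network, every arrival sequence and every $T$,*
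$$\mathrm{Cost}^z(T)\le 2(k+2)\,n\chi\cdot\mathrm{OPT}(T)+(k+1)n.$$

For two-way matching, the rule is simply $\theta(t)=\ell(t)$. Its guarantee is $8n\cdot\mathrm{OPT}(T)+3n$ for all graphs and all rewards.

We next describe which sequences are hard. Define the *split loss*
$$\Gamma(t)=\max_{0\le s\le t}\big\{V(A(t))-V(A(s))-V(A(t)-A(s))\big\}.$$
It is the most that can be lost by forbidding matches across a single cut in time.

**Theorem 2.** *For every arrival sequence and every $t$, the following hold.*

1. *Every schedule $x$ satisfies $\mathrm{Reg}^x(t)+\max_{s\le t}\|q^x(s)\|_1\ge\Gamma(t)$.*
2. *With $\theta(t)=\ell(t)/\Delta$, Algorithm 1 satisfies $\ell(t)\le\Gamma(t)$ and*
$$\mathrm{Reg}^z(t)+\|q(t)\|_1\le\Big(1+\frac{(k+1)n}{\Delta}\Big)\Gamma(t)+(k+1)n.$$

Thus, for fixed $(M,r)$, the quantity $1+\mathrm{OPT}(T)$ is of the same order as $1+\max_{t\le T}\Gamma(t)$. A market that can be cut at any one time with little loss can also be run online with little loss and short queues.

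The constant in Theorem 2 depends on the rewards through $\Delta$. In return, the bound involves only the current value $\Gamma(t)$. It therefore yields bounded expected regret in stochastic models, where rare excursions typically make $\mathrm{OPT}(T)$ unbounded.

**Corollary 1.** *Let the arrivals be random, and let $\sigma\ge1\ge\epsilon\ge0$. Suppose that there are deterministic vectors $\lambda(1),\lambda(2),\dots$ and $U^*\in\mathcal U$ such that, for all $s<t$ and $U\in\mathcal U$,*
$$\mathbb E\Big\|A(t)-A(s)-\sum_{u=s+1}^t\lambda(u)\Big\|_2^4\le\sigma^4(t-s)^2,\qquad (U-U^*)^\top\lambda(t)\ge\epsilon\|U-U^*\|_2 .$$
*Then the policy of Theorem 2 satisfies, for all $t\ge1$,*
$$\mathbb E\big[\mathrm{Reg}^z(t)+\|q(t)\|_1\big]\le C\min\{\sigma\sqrt t,\ \sigma^2/\epsilon\},$$
*where $C$ depends only on $(M,r)$.*

The first condition holds with $\sigma=2$ for independent arrivals. It holds with some finite $\sigma$ for arrivals modulated by a finite irreducible Markov chain. For a constant rate, the second condition follows from a GPG of $\epsilon$ (Wei et al., 2023, Proposition 1). For fixed $(M,r)$ and unknown rates, the corollary thus improves their $O(1/\epsilon^2)$ bound to $O(1/\epsilon)$, the order that is optimal for known rates (Kerimov et al., 2024).

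The guarantee also survives corruption. Since $V$ is $1$-Lipschitz in the $\ell_1$ norm, replacing $A$ by $A'$ changes $\Gamma(t)$ by at most $4\max_{s\le t}\|A(s)-A'(s)\|_1$. An adversary who changes $K$ arrivals, or moves every arrival by at most $K$ positions, adds only $O(K)$ to the bound.

When $\mathrm{OPT}(T)$ grows linearly, a constant multiple of it says little about the reward. The next theorem compares rewards directly, with no multiplicative loss.

**Theorem 3.** *Fix $Q\ge0$ and let $\theta(t)=\chi Q$. For every arrival sequence, every $t$, and every schedule $x$ with $\max_{s\le t}\|q^x(s)\|_1\le Q$,*
$$r^\top z(t)\ge r^\top x(t)-n(\chi Q+1),\qquad \|q(t)\|_1\le kn(\chi Q+1).$$

In words, a waiting room that is larger by a constant factor replaces complete knowledge of the future. Theorems 1–3 are proved in Section 4, and Corollary 1 in Appendix A.

### 3.3. Optimality of the Guarantees

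The factor $n\chi$ equals $n$ for two-way matching and is $2^{O(n)}$ for three-way matching. Neither order can be improved.

**Theorem 4.** *Let $k\in\{2,3\}$. There are numbers $\gamma_n$, with $\gamma_n=\Omega(n)$ for $k=2$ and $\gamma_n=2^{\Omega(n)}$ for $k=3$, such that the following holds for all $n\ge20$. There is a network with $n$ types and matches of size at most $k$, whose reward is proportional to the number of agents matched with others. For every $Q\ge12n$, this network has a family of arrival sequences with two properties.*

1. *Each sequence has a schedule whose regret and queue length are at most $Q$ at all times.*
2. *Suppose that a possibly randomized policy has expected queue length at most $\gamma_nQ$ at all times on every sequence in the family. Then for all large $T$, on some sequence in the family, its expected reward at time $T$ is below that of this schedule by $\Omega(T)$.*

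The constant in $\Omega(T)$ may depend on $n$ and $Q$. Theorem 4 shows directly that the waiting room in Theorem 3 has the right order.

It also applies to Theorem 1. Suppose that a policy guarantees expected cost at most $a\cdot\mathrm{OPT}(T)+b$. On the family, its expected queue and regret are then at most $2aQ+b$. Letting $Q$ grow shows that $a\ge\gamma_n/2$, whatever the value of $b$. The proof of Theorem 4 is in Section 5.

We finally drop the charge for waiting. Let $\mathrm{Reg}^*(T)=\min_x\max_{t\le T}\mathrm{Reg}^x(t)$, where the schedules may have arbitrarily long queues.

**Theorem 5.** *Suppose that either (a) all self-matches have positive reward, or (b) problem (1) has a unique optimal solution for every $a\ge0$. Then there are a deterministic policy and a constant $C=C(M,r)$ such that, for every arrival sequence and every $T$, the regret of the policy up to time $T$ is at most $C(1+\mathrm{Reg}^*(T))$.*

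*In contrast, consider the path on five types with unit edge rewards and zero self-match rewards. There, every policy has expected regret $\Omega(T)$ at some time $t\le T$ on some sequence with $\mathrm{Reg}^*(T)=0$.*

Condition (b) can fail only if $r$ is orthogonal to one of the finitely many minimal linear dependencies among the columns of $M$. Each of these involves a match that is not a self-match. So for any self-match rewards, (b) holds for almost all choices of the other rewards. The proof is in Appendix B.

### 3.4. A Dual Interpretation of the Policy

For $U\in\mathcal U$, the duality gap $U^\top A(t)-V(A(t))$ measures the evidence against the prices $U$. The quantity $c(U)^\top z(t)$ is the reward wasted so far if those prices turn out to be right. The proof of Theorem 2 shows that the policy performs a match with $c_m(U)>0$ only when the resulting waste does not exceed the evidence.

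For the empirical dual solution, the evidence is zero. Hence the policy uses only matches with zero empirical reduced cost, as does the restricted max-weight rule of Wei et al. (2023, Section 3.3). The difference is that it also limits its exposure to every other price vector, without ever enumerating them.

## 4. Analysis of the Reserve Policy

We first reduce the regret and the queue length to $\ell(t)$ and $\theta(t)$. We then show that the matches we perform remain optimal after a small set of agents is removed. This gives a monotone potential, from which Theorems 1 and 3 follow. Theorem 2 follows from the dual argument of Section 3.4.

**Lemma 1.** *For any choice of reserves, $y(t)-w(t)$ is optimal for (1) with $a=q(t)$. Moreover,*
$$\mathrm{Reg}^z(t)=\ell(t)+V(q(t)),\qquad V(q(t))\le n(\theta(t)+1),\qquad\|q(t)\|_1\le kn(\theta(t)+1).$$

*Proof.* The vector $y(t)-w(t)$ is feasible for $q(t)=p(t)-Mw(t)$. Adding $w(t)$ to a better solution would contradict the optimality of $y(t)$. Hence $V(p(t))=r^\top w(t)+V(q(t))$, and (3) gives the identity. The two bounds hold because $y(t)-w(t)$ has at most $n$ nonzero entries, each at most $\theta(t)+1$. Q.E.D.

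### 4.1. Matches That Survive a Perturbation

We will evaluate the difference of two queues, so we extend $V$ to all $f\in\mathbb R^n$. We do so by allowing missing agents to be bought at unit price:
$$V(f)=\max\{r^\top y-\mathbf 1^\top b:\ My-b=f,\ y,b\ge0\}=\min\{U^\top f:\ M^\top U\ge r,\ U\le\mathbf 1\}.\tag{4}$$
The dual feasible set in (4) contains $\mathcal U$ and lies in the original dual polyhedron. So (4) agrees with (1) when $f\ge0$. The dual form also shows that, for all $f$ and all $h,w\ge0$,
$$0\le V(f+h)-V(f)\le\|h\|_1,\qquad V(f+Mw)\ge V(f)+r^\top w.\tag{5}$$

The next lemma is a consequence of the sensitivity argument of Cook et al. (1986), which we include.

**Lemma 2.** *Let $y$ be optimal for (1) with $a=p\ge 0$, and let $h\in\mathbb R^n$. If $0\le w_m\le(y_m-\chi\|h\|_1)^+$ for all $m$, then*
$$V(p-h-Mw)=V(p-h)-r^\top w.$$

*Proof.* Let $G=[M,-I]$. The vector $Y=(y,0)$ is optimal for (4) at $p$. Let $Y'$ be optimal at $p-h$. Let $P$ be the set of vectors $v$ with $Gv=-h$ such that each $v_j$ is zero or has the sign of $Y'_j-Y_j$.

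The polyhedron $P$ contains $Y'-Y$ and contains no line. Hence $Y'-Y=v+u$, where $v$ is a convex combination of vertices of $P$, and $u$ satisfies $Gu=0$ and the same sign conditions. In particular, both $u_j$ and $v_j$ lie between $0$ and $Y'_j-Y_j$.

It follows that $Y+u$ is feasible at $p$, so $u$ has nonpositive objective value. Therefore $Y+v=Y'-u$, which is feasible at $p-h$, is optimal there.

A vertex of $P$ is supported on linearly independent columns of $G$. Up to sign, these are columns of $M$, and they extend to a nonsingular submatrix $B$ of $M$. The nonzero entries of the vertex are then entries of $B^{-1}h$, up to sign. Thus $\|v\|_\infty\le\chi\|h\|_1$.

Consequently, the optimal solution $Y+v$ uses each match $m$ at least $w_m$ times. Removing $w$ gives $V(p-h-Mw)\ge V(p-h)-r^\top w$. The reverse inequality is (5). Q.E.D.

### 4.2. Comparison with a Clairvoyant Schedule

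Fix a schedule $x$ and define
$$\Lambda(t)=r^\top z(t)+V\big(q(t)-q^x(t)\big)-r^\top x(t),\qquad\Lambda(0)=0.$$
This is our lead over $x$ if we set aside exactly the agents that $x$ is holding and match the rest optimally. The policy does not observe $\Lambda$.

**Proposition 1.** *If $\theta(t)\ge\chi\|q^x(t)\|_1$, then $\Lambda(t)\ge\Lambda(t-1)$.*

*Proof.* By the definitions of the queues,
$$p(t)-q^x(t)=q(t-1)-q^x(t-1)+M\big(x(t)-x(t-1)\big).$$
So (5) gives
$$V\big(p(t)-q^x(t)\big)\ge V\big(q(t-1)-q^x(t-1)\big)+r^\top\big(x(t)-x(t-1)\big).$$
Lemma 2 applies with $h=q^x(t)$ and $w=w(t)$, and gives
$$V\big(q(t)-q^x(t)\big)=V\big(p(t)-q^x(t)\big)-r^\top w(t).$$
Combining the last two displays proves the claim. Q.E.D.

### 4.3. Proof of the Upper Bounds

*Proof of Theorem 3.* Proposition 1 applies in every period up to $t$, so $\Lambda(t)\ge0$. By (5),
$$r^\top x(t)-r^\top z(t)\le V\big(q(t)-q^x(t)\big)\le V(q(t)).$$
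Lemma 1 with $\theta(t)=\chi Q$ gives both bounds. Q.E.D.

*Proof of Theorem 1.* Let $x$ attain $\mathrm{OPT}(T)$. Let $R$ be its largest regret and $Q$ its largest queue length up to time $T$. By Lemma 1,
$$\ell(t)+\Lambda(t)=\mathrm{Reg}^x(t)-\big[V(q(t))-V(q(t)-q^x(t))\big].$$
By (5), the bracket lies in $[0,Q]$. Hence
$$-Q\le\ell(t)+\Lambda(t)\le R\qquad\text{for }0\le t\le T.\tag{6}$$

Fix $t\le T$, and let $s\le t$ be the last period with $\ell(s)\le Q$. It exists because $\ell(0)=0$. In periods $s+1,\dots,t$ the reserve exceeds $\chi Q$, so Proposition 1 gives $\Lambda(t)\ge\Lambda(s)$. Applying (6) at $t$ and at $s$, we obtain
$$\ell(t)\le R-\Lambda(t)\le R-\Lambda(s)\le R+Q+\ell(s)\le R+2Q\le2\,\mathrm{OPT}(T).$$
Lemma 1 now yields
$$\mathrm{Cost}^z(T)\le\big(1+(k+1)n\chi\big)\cdot2\,\mathrm{OPT}(T)+(k+1)n,$$
and the theorem follows because $n\chi\ge1$. Q.E.D.

*Proof of Theorem 2.* For the first part, fix $s\le t$. The matches of $x$ up to time $s$ earn at most $V(A(s))$. Its matches in periods $s+1,\dots,t$ use only agents from $q^x(s)+A(t)-A(s)$. By (5),
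$$r^\top x(t)\le V(A(s))+V(A(t)-A(s))+\|q^x(s)\|_1.$$
Rearranging and maximizing over $s$ proves the claim.

For the second part, define for each $U\in\mathcal U$
$$L_U(t)=V(A(t))-r^\top z(t)-U^\top q(t)=c(U)^\top z(t)-\big[U^\top A(t)-V(A(t))\big].\tag{7}$$
By (2) and Lemma 1, $\ell(t)=\max_{U\in\mathcal U}L_U(t)$.

Fix $U$ and $t$. Let $s\le t$ be the last period in which the policy performed a match $m$ with $c_m(U)>0$, and let $s=0$ if there is none. We claim that $L_U(s)\le0$. This is clear for $s=0$. Otherwise $w_m(s)\ge1$, which implies $y_m(s)-w_m(s)\ge\theta(s)$. By Lemma 1,
$$\ell(s)-L_U(s)=U^\top q(s)-V(q(s))=c(U)^\top\big(y(s)-w(s)\big)\ge\Delta\,\theta(s)=\ell(s),$$
which proves the claim.

By the choice of $s$, we have $c(U)^\top z(t)=c(U)^\top z(s)$. So (7) and (2) give
$$L_U(t)=L_U(s)+V(A(t))-V(A(s))-U^\top\big(A(t)-A(s)\big)\le\Gamma(t).$$
Hence $\ell(t)\le\Gamma(t)$, and Lemma 1 gives the stated bound. Q.E.D.

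## 5. Lower Bounds

We construct markets in which the binding workload constraint moves at random, almost as a martingale. A clairvoyant planner sees each move coming and holds the agents that benefit from it. A policy can exploit only the expected move, which is much smaller. It needs a correspondingly longer queue to compensate.

### 5.1. From Linear Inequalities to Markets

Take a finite system of homogeneous inequalities $\sum_j a_j\xi_j\ge0$. Suppose that each has coefficients in $\{0,\pm1\}$ and between $2$ and $k$ nonzero terms. We build a network as follows.

- Each variable $\xi$ gives two types $\xi^+$ and $\xi^-$, called opposite, and the match $\{\xi^+,\xi^-\}$.
- Each inequality gives the match that contains $\xi_j^+$ when $a_j=1$ and $\xi_j^-$ when $a_j=-1$.

We call these matches *proper*, and let $d_0$ be their number. A proper match has reward equal to its size divided by $k$. We add self-matches with reward zero.

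A solution of the system defines a *workload vector* $W\in\mathbb R^n$ by $W(\xi^\pm)=\pm\xi$. It satisfies $W^\top M_m\ge0$ for every proper match $m$. We call a proper match *tight* at $W$ if equality holds. Matches of opposite types are always tight. We write $h\equiv_W h'$ if $h-h'$ is an integer combination of tight columns.

**Lemma 3.** *Let $\mathcal W$ be a finite set of workload vectors and $\mathcal S$ a finite set of labels. For each $W\in\mathcal W$ and $\eta\in\mathcal S$, fix a successor $\phi(W,\eta)\in\mathcal W$ and a vector $h(W,\eta)\in\mathbb Z_+^n$ with $\|h(W,\eta)\|_1\le\bar h$. Assume that $h(W,\eta)\equiv_W h(W,\eta')$ for all $W,\eta,\eta'$.*

*Let $W$ and $\eta$ be independent and uniform, and assume that $W'=\phi(W,\eta)$ is also uniform. Suppose that $\alpha,\beta>0$ satisfy*
$$\mathbb E\big[(W'-W)^\top h(W,\eta)\big]\ge\alpha,\qquad\mathbb E\big\|\mathbb E[W'-W\mid W]\big\|_\infty\le\beta.$$
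*Then, for every integer $H\ge1$, there is a family of arrival sequences with two properties.*

1. *Each sequence has a schedule with no self-matches and queue length at most $H\bar h+n+kd_0$.*
2. *Suppose that a policy has expected queue length at most $\bar Q<H\alpha/\beta$ at all times on every sequence in the family. Then, for all large $T$, it makes $\Omega(T)$ self-matches in expectation by time $T$ on some sequence in the family.*

*Proof.* **The arrivals.** For each $W$, there is a nonzero vector $a(W)\in\mathbb Z^n_+$ such that, for every $\eta$,
$$a(W)=H\,h(W,\eta)+Mg(W,\eta),\tag{8}$$
where $g(W,\eta)\in\mathbb Z^d_+$ is supported on matches tight at $W$. To obtain it, add a large multiple of the sum of the tight columns to $Hh(W,\eta_0)$, for any fixed label $\eta_0$.

Draw $W_1,\eta_1,\eta_2,\dots$ independently and uniformly. Set $W_{j+1}=\phi(W_j,\eta_j)$ and $h_j=Hh(W_j,\eta_j)$. Round $j$ has two phases.

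- In the first phase, the agents of $a=a(W_j)$ arrive. We give the $l$-th agent of type $i$ the stamp $(l-1)/a_i$, and order the agents by stamp, breaking ties by type. This phase does not depend on $\eta_j$.
- In the second phase, one agent of the opposite type arrives for each agent in $h_j$.

The family consists of all sequences that can be generated in this way.

**The schedule.** Write $g=g(W_j,\eta_j)$. When an agent with stamp $\tau$ has just arrived, the number of type-$i$ arrivals in the phase lies in $[\tau a_i,\tau a_i+1]$. At that point, the schedule brings its match counts for the round to $\lfloor\tau g\rfloor$. At the last arrival of the phase, it brings them to $g$.

By (8), this is feasible, and the queue length is at most $\|h_j\|_1+n+kd_0$. The first phase ends with queue $h_j$. In the second phase, the schedule matches opposite types and empties its queue.

**The policy.** Let $q_j$ be the queue of the policy at the end of the first phase of round $j$, and let $f_j=q_j-h_j$. Consider the periods from then until the end of the first phase of round $j+1$. Let $D_j$ be the number of self-matches in these periods.

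By (8), the arrivals in these periods have total $W_{j+1}$-weight $W_{j+1}^\top(h_{j+1}-h_j)$. A proper match removes nonnegative weight. A self-match changes the weight by at most $\bar W=\max_{W\in\mathcal W}\|W\|_\infty$. Hence $W_{j+1}^\top f_{j+1}\le W_{j+1}^\top f_j+\bar WD_j$, that is,
$$W_{j+1}^\top f_{j+1}-W_j^\top f_j\le(W_{j+1}-W_j)^\top(q_j-h_j)+\bar WD_j.\tag{9}$$

The label $\eta_j$ is independent of $(W_j,q_j)$. Also $\mathbb E[\|q_j\|_1\mid W_j]\le\bar Q$, because the queue bound holds on every sequence. Therefore
$$\mathbb E\big[(W_{j+1}-W_j)^\top q_j\big]\le\beta\bar Q,\qquad\mathbb E\big[(W_{j+1}-W_j)^\top h_j\big]\ge H\alpha.$$
Summing (9) over $j\le J$ and taking expectations gives
$$\bar W\,\mathbb E\sum_{j\le J}D_j\ge J(H\alpha-\beta\bar Q)-2\bar W(\bar Q+H\bar h).$$
The rounds have bounded length, so the expected number of self-matches by time $T$ is $\Omega(T)$. Some sequence in the family attains at least this average. Q.E.D.

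### 5.2. Proof of Theorem 4

In these networks, $V(A(t))\le t/k$. A schedule with no self-matches and queue length at most $Q$ earns at least $(t-Q)/k$ by time $t$, so its regret is at most $Q$. A policy with $D$ self-matches earns at most $(t-D)/k$. It therefore suffices to apply Lemma 3 with
$$H\bar h+n+kd_0\le Q\qquad\text{and}\qquad\gamma_nQ<H\alpha/\beta.\tag{10}$$
We may add types that never arrive. So it is enough to treat $n=2L+4$ for $k=2$ and $n=16L+4$ for $k=3$, with $L\ge1$. We write $e(\cdot)$ for the unit vector of a type.

**Two-way matching.** Take variables $\xi_0,\dots,\xi_{L+1}$ and the inequalities
$$\xi_0\le\xi_i\le\xi_{L+1},\qquad 1\le i\le L.$$
Then $n=2L+4$ and $d_0=3L+2\le3n/2$. Let $\mathcal W$ consist of the solutions with $\xi_0=0$, $\xi_{L+1}=1$ and all $\xi_i\in\{0,1\}$. The label $i\in\{1,\dots,L\}$ flips $\xi_i$, which preserves the uniform distribution. Set
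$$h(W,i)=\begin{cases}e(\xi_i^+)+e(\xi_{L+1}^-)&\text{if }\xi_i=0,\\ e(\xi_0^+)+e(\xi_i^-)&\text{if }\xi_i=1.\end{cases}$$
In the first case $\{\xi_i^+,\xi_0^-\}$ is tight, and in the second case $\{\xi_{L+1}^+,\xi_i^-\}$ is tight. In both cases, $h(W,i)\equiv_W e(\xi_0^+)+e(\xi_{L+1}^-)$.

We always have $(W'-W)^\top h(W,i)=1$, and each variable flips with probability at most $1/L$. So we can take $\alpha=1$, $\beta=1/L$ and $\bar h=2$. For $Q\ge12n$, condition (10) holds with $H=\lfloor Q/4\rfloor$ and $\gamma_n=L/5$.

**Three-way matching.** Let $N=2^L$. Take variables $u_i,v_i$ for $0\le i\le2L$, and $u_i',v_i'$ for $0\le i<2L$. Impose $v_0=u_0$ and, for $0\le i<2L$,
$$u_i'=u_i,\qquad u_{i+1}=u_i+u_i',\qquad v_i\le v_i'\le v_i+u_0,\qquad v_{i+1}=v_i+v_i'.$$
Each equation counts as two inequalities. Then $n=16L+4$ and $d_0=24L+4\le3n/2$.

For each integer $\nu\in[N,2N-1]$, define a solution by
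$$u_i=u_i'=2^i,\qquad v_i=\lfloor2^{i-L}\nu\rfloor,\qquad v_i'=\lfloor2^{i-L}\nu+\tfrac12\rfloor.$$
Here we use the identity $\lfloor2b\rfloor=\lfloor b\rfloor+\lfloor b+\frac12\rfloor$. Let $\mathcal W$ consist of these $N$ solutions. The label $\eta\in\{-1,1\}$ moves $\nu$ to $\nu+\eta$ if that is in range, and otherwise leaves it unchanged. This preserves the uniform distribution.

Since $v_i'-v_i\in\{0,1\}$, one of the two bounds on $v_i'$ is tight. Thus every variable other than $u_0$ is expressed by a tight constraint as a sum of one or two earlier variables. By induction, $e(\xi^\pm)\equiv_W\pm\xi\,e(u_0^+)$ for every variable $\xi$. Hence two integer vectors satisfy $h\equiv_Wh'$ whenever $W^\top h=W^\top h'$.

Set $h(W,1)=e(v_{2L}^+)$, which has weight $N\nu$. Let $h(W,-1)$ be the sum of $e(u_i^+)$ over the positions $i$ of the nonzero binary digits of $N\nu$. It has the same weight, and we can take $\bar h=L+1$.

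The variables $u_i$ never change, while an upward move raises $v_{2L}$ by $N$. An upward move has probability $(N-1)/(2N)$. So we can take $\alpha=(N-1)/2$.

Up to sign, each coordinate of $W$ is the floor of an affine function of $\nu$. At an interior value of $\nu$, its expected change is therefore at most $1$ in absolute value. At the two endpoints, which together have probability $2/N$, it is at most $N/2$. So we can take $\beta=2$.

For $Q\ge12n$, condition (10) holds with $H=\lfloor Q/n\rfloor$ and
$$\gamma_n=\frac{2^L-1}{8n}=2^{\Omega(n)}.$$
Q.E.D.

## 6. Conclusion

With finitely many types, an online planner can match the regret and queue length of a clairvoyant planner up to a constant factor, on every arrival sequence. It suffices to re-solve the static problem and hold a reserve proportional to the loss already incurred. In the stochastic theory, the role of a positive GPG is to keep the split loss small, and the policy itself needs no such assumption. The price of not knowing the future is linear in the number of types for pairwise matching, and can be exponential once three-way matches are allowed.

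Several questions remain. Our lower bounds are worst-case over networks, and we do not determine the best factor for a given network. We bound the number of waiting agents, but not the waiting time of each agent. Finally, when waiting is free, Theorem 5 does not classify the networks that have both tied optimal solutions and zero self-match rewards.

## References

Ahmadian, S., S. Chawla, R. Kumar, M. Purohit, S. Zhang. 2026. A general framework for matching with delays. arXiv:2610.21285.

Andrews, M., L. Zhang. 2006. Scheduling over nonstationary wireless channels with finite rate sets. *IEEE/ACM Transactions on Networking* **14**(5).

Arlotto, A., I. Gurvich. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* **9**(3).

Ashlagi, I., M. Burq, C. Dutta, P. Jaillet, A. Saberi, C. Sholley. 2023. Edge-weighted online windowed matching. *Mathematics of Operations Research* **48**(2).

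Awerbuch, B., P. Berenbrink, A. Brinkmann, C. Scheideler. 2001. Simple routing strategies for adversarial systems. *Proceedings of FOCS*.

Banerjee, S., D. Freund. 2020. Uniform loss algorithms for online stochastic decision-making with applications to bin packing. *Proceedings of ACM SIGMETRICS*.

Bušić, A., S. Meyn. 2015. Approximate optimality with bounded regret in dynamic matching models. *ACM SIGMETRICS Performance Evaluation Review* **43**(2).

Cook, W., A. M. H. Gerards, A. Schrijver, É. Tardos. 1986. Sensitivity theorems in integer linear programming. *Mathematical Programming* **34**.

Emek, Y., S. Kutten, R. Wattenhofer. 2016. Online matching: Haste makes waste! *Proceedings of STOC*.

Gupta, V. 2024. Greedy algorithm for multiway matching with bounded regret. *Operations Research* **72**(3).

Harrison, J. M. 1998. Heavy traffic analysis of a system with parallel servers: Asymptotic optimality of discrete-review policies. *Annals of Applied Probability* **8**(3).

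He, S., Y. Wei, J. Xu. 2026. Longest-queue policies in dynamic matching with abandonments. arXiv:2611.01431.

Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* **49**(4).

Kerimov, S., I. Ashlagi, I. Gurvich. 2024. Dynamic matching: Characterizing and achieving constant regret. *Management Science* **70**(5).

Kerimov, S., I. Ashlagi, I. Gurvich. 2025. On the optimality of greedy policies in dynamic matching. *Operations Research* **73**(1).

Kerimov, S., P. Qian, M. Yang, S. H. Yu. 2026. Optimal regret for dynamic matching with static priorities. arXiv:2503.09762.

Liang, Q., E. Modiano. 2018. Network utility maximization in adversarial environments. *Proceedings of IEEE INFOCOM*. arXiv:1712.08672.

Liu, J., H. Zhang, J. Zhang. 2026. When to match: A cost-balancing principle for dynamic markets. arXiv:2601.21858.

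Mathieu, F. 2026. Online stochastic matchings: Stability on hypergraphs. arXiv:2607.18935.

Nazari, M., A. L. Stolyar. 2019. Reward maximization in general dynamic matching systems. *Queueing Systems* **91**.

Neely, M. J. 2010. Universal scheduling for networks with arbitrary traffic, channels, and mobility. *Proceedings of IEEE CDC*.

Nguyen, D. D., A. Bušić. 2026. Optimality in stochastic hypergraph matching II: General-weighted hypergraphs. arXiv:2612.25503.

Sharifnassab, A., J. N. Tsitsiklis, S. J. Golestani. 2020. Fluctuation bounds for the max-weight policy with applications to state space collapse. *Stochastic Systems* **10**(3).

Sleator, D. D., R. E. Tarjan. 1985. Amortized efficiency of list update and paging rules. *Communications of the ACM* **28**(2).

Vera, A., S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Science* **67**(3).

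Wei, Y., J. Xu, S. H. Yu. 2023. Constant regret primal-dual policy for multi-way dynamic matching. Abstract in *Proceedings of ACM SIGMETRICS*. Section and result numbers refer to the full preprint.

## Appendix A: Proof of Corollary 1

By Theorem 2, it suffices to bound $\mathbb E\,\Gamma(t)$. Let $F(a)=U^{*\top}a-V(a)=\max_{U\in\mathcal U}(U^*-U)^\top a$. Since $V(A(t))\le U^{*\top}A(t)$,
$$\Gamma(t)\le\max_{s\le t}F(A(s))+\max_{s\le t}F(A(t)-A(s)).\tag{11}$$

Let $a$ be the arrivals in a window of $u$ periods, and let $S$ be $a$ minus the sum of the rates over that window. The gap condition and $\|U-U^*\|_2\le\sqrt n$ give
$$F(a)\le\sqrt n\,\big(\|S\|_2-\epsilon u\big)^+.$$
So each term of (11) is at most $\sqrt n\max_u(\|S_u\|_2-\epsilon u)^+$. Here $S_u$ is the centered sum over the first $u$ periods for the first term, and over the last $u$ periods for the second. Set $S_u=S_t$ for $u>t$. In both cases, $\mathbb E\|S_u-S_v\|_2^4\le\sigma^4(u-v)^2$.

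Let $Z_j=\max_{u\le2^j}\|S_u\|_2$. Each such $S_u$ is a sum of increments over dyadic blocks, with at most one block of each length $2^i$, $i\le j$. There are $2^{j-i}$ blocks of length $2^i$. Minkowski's inequality gives
$$(\mathbb EZ_j^4)^{1/4}\le\sum_{i=0}^j\big(2^{j-i}\sigma^44^i\big)^{1/4}\le7\sigma2^{j/2}.$$
Taking $j=\lceil\log_2t\rceil$ yields $\mathbb E\,\Gamma(t)=O(\sigma\sqrt{nt})$.

If $\epsilon>0$, choose $J$ with $\sigma^2/\epsilon^2\le2^J<2\sigma^2/\epsilon^2$. Using $(Z-b)^+\le Z^4/b^3$ for $Z\ge0$ and $b>0$, we obtain
$$\mathbb E\max_u\big(\|S_u\|_2-\epsilon u\big)^+\le\mathbb EZ_J+\sum_{j>J}\frac{\mathbb EZ_j^4}{(\epsilon2^{j-1})^3}=O\Big(\sigma2^{J/2}+\frac{\sigma^4}{\epsilon^32^J}\Big)=O\Big(\frac{\sigma^2}{\epsilon}\Big).$$
Q.E.D.

## Appendix B: Proof of Theorem 5

**Case (a).** Let $r_0>0$ be the smallest self-match reward. Every schedule satisfies $\mathrm{Reg}^x(t)\ge V(q^x(t))\ge r_0\|q^x(t)\|_1$. Hence $\mathrm{OPT}(T)\le(1+1/r_0)\,\mathrm{Reg}^*(T)$, and Theorem 1 applies.

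**Case (b).** Let $y^*(t)$ be the optimal solution of (1) with $a=A(t)$. Hoffman's (1952) theorem states that the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation. The constant depends only on the constraint matrix. Applied to the optimal set of (1), it gives $\kappa=\kappa(M,r)$ such that
$$\|y-y^*(t)\|_\infty\le\kappa\big(V(A(t))-r^\top y\big)\qquad\text{whenever }My=A(t),\ y\ge0.\tag{12}$$

Let $\mathcal P$ be the set of matches with positive reward, and let $x$ attain $R=\mathrm{Reg}^*(T)$. For $t\le T$, complete $x(t)$ to a feasible $y$ by self-matching all waiting agents. This does not lower the reward, and it raises coordinate $m\in\mathcal P$ by at most $R/r_m$. By (12),
$$|x_m(t)-y^*_m(t)|\le\kappa'R\qquad\text{for }m\in\mathcal P,$$
where $\kappa'$ depends only on $(M,r)$. Since $x$ is nondecreasing, setting $D=2\kappa'R$ gives
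$$y_m^*(s)\le y_m^*(t)+D\qquad\text{for }s\le t\le T,\ m\in\mathcal P.\tag{13}$$

Consider the following policy. In period $t$, it repeatedly performs a match $m\in\mathcal P$ whose agents are all waiting and whose count satisfies $z_m+1\le y^*_m(t)$, until no such match remains. By (13), $z_m(t)\le y_m^*(t)+D$ for all $m$.

To bound the shortfall, we argue as in the realization step of Wei et al. (2023, Lemma 3). Suppose that $m\in\mathcal P$ ends period $t$ with $z_m(t)+1\le y_m^*(t)$. Then some type $i$ in $m$ has an empty queue, so $(Mz(t))_i=A_i(t)=(My^*(t))_i$. Hence
$$y_m^*(t)-z_m(t)=\sum_{m'\ne m}M_{im'}\big(z_{m'}(t)-y^*_{m'}(t)\big)\le dD.$$
Therefore $\mathrm{Reg}^z(t)=\sum_{m\in\mathcal P}r_m\big(y_m^*(t)-z_m(t)\big)\le d(dD+1)$, as required.

**The path.** Number the types $1,\dots,5$ along the path, and let $H=\lfloor T/4\rfloor$. First $H$ agents of type 2 arrive, then $H$ of type 4, and then $H$ of type 3. The next $H$ agents are either all of type 1 or all of type 5. Any remaining periods bring further agents of that same type, which do not change $V$.

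If type 1 comes, a clairvoyant schedule matches each type-3 agent with a type-4 agent on arrival. It then matches the first $H$ type-1 agents with type-2 agents. Its regret is zero at all times. The other case is symmetric, so $\mathrm{Reg}^*(T)=0$ on both sequences.

Suppose that by time $3H$ a policy has made, in expectation, $b_1$ matches $\{2,3\}$ and $b_2$ matches $\{3,4\}$. Its expected regret at that time is $H-b_1-b_2$. At time $4H$, its expected regret is at least $b_1$ on the first sequence and at least $b_2$ on the second. One of these three quantities is at least $H/3$. Q.E.D.
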